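# A Short Proof of Linear Convergence in Distributed Resource Allocation Games over Multiple Interacting Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Wen, Lv, Yang and Chen proposed two distributed resource allocation (DRA) algorithms for games among interacting coalitions. Under explicit step-size bounds, they proved that both converge linearly to the Nash equilibrium (NE) and keep every iterate feasible. This paper gives one short proof of both theorems, with the same assumptions, step sizes and rates. Each algorithm is written as a pseudo-gradient iteration with a single error term. In an exponentially weighted norm, the error is bounded by the steps of the iteration, and one telescoping inequality then bounds the steps. No composite Lyapunov function is constructed. The argument also gives a strictly larger range of step sizes.

**Index Terms.** Distributed resource allocation, distributed NE seeking, multi-coalition game, linear convergence, small-gain argument.

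## I. Introduction

In distributed resource allocation, networked agents divide a fixed amount of resource so as to minimize their total cost. When several coalitions do this at once and their costs are coupled, the problem becomes a game. Zhou *et al.* [1] formulated this game and gave one algorithm for a special case and another, based on gradient tracking, for the general case. Their main result [1, Theorem 2] is the linear convergence of the general algorithm under an explicit step-size bound. Journal treatments of the two cases appear in [2], [3], and algorithms for directed graphs in [4]. Our comparisons refer to [1], since only the abstracts of [2]–[4] were available to us.

Existing convergence proofs for algorithms of this type fall mainly into three groups. The first derives a linear system of inequalities for the distance to the NE and the network errors, and then studies its coefficient matrix [5], [6]. The second uses a small-gain theorem, as in [7] for gradient tracking and [8], [9] for NE seeking. These works concern other algorithms and do not supply the step-size range of [1]. The third group, which includes [1], builds a composite Lyapunov function. The analysis in [1] uses five lemmas on the increments of the components of two such functions. For each algorithm, a further estimate turns the resulting decrease into a geometric one.

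In this paper, we estimate the steps $x(k+1)-x(k)$ directly. The network errors are outputs of stable linear systems driven by the steps, so they are at most a constant multiple of the steps in a weighted norm. Strong monotonicity then shows that the weighted norm of the steps is finite, which already means linear convergence.

Several ingredients are known. Applying monotonicity to consecutive iterates and pairing it with the squared residual is taken from [1], and is in the spirit of Krasovskii's method [10]. The one-step estimate behind Lemma 2 is the standard one that [1] carries out for each error separately. Exponential weighting is classical in input–output stability [11] and was applied to optimization algorithms in [7], [12]. Square sums of tracking errors were used in [13].

The contribution has three parts. (i) Theorems 1 and 2 of [1] are proved in full from two short lemmas that serve both algorithms. (ii) The decay rates obtained inside the proofs in [1] are recovered without a separate argument. (iii) The step-size bound is improved: its denominator grows linearly in the gain of the network errors, whereas in [1] it grows quadratically.

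Section II states the problem. Sections III and IV treat the special and general cases. Section V compares the step-size bounds, and Section VI concludes.

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\otimes$ the Kronecker product, $\mathbf 1$ an all-ones vector, and $\mathrm{col}$ a stacked vector. The smallest nonzero eigenvalue of a positive semidefinite matrix is $\lambda_2(\cdot)$. For a sequence $y$, let $\Delta y(k)=y(k+1)-y(k)$; the argument $k$ is often omitted. Given $\varepsilon\in(0,1)$ and $T\in\mathbb N$, put

$$\|y\|_T^2=\sum_{k=0}^{T}(1-\varepsilon)^{-k}\|y(k)\|^2. \tag{1}$$

In inequalities between such norms, $O(1)$ is a constant independent of $T$. Linear convergence means that the error is $O(\rho^k)$ for some $\rho<1$.

## II. Problem Statement

### A. Game Formulation

There are $N$ coalitions. Coalition $i$ consists of the agents $ij$, $j=1,\dots,n_i$, and $n=\sum_i n_i$. Agent $ij$ has a decision $x_{ij}\in\mathbb R$, a resource $R_{ij}$ and a cost $f_{ij}:\mathbb R^n\to\mathbb R$. Write $x_i=\mathrm{col}_j(x_{ij})$ and $x=\mathrm{col}_i(x_i)=(x_i,x_{-i})$. Coalition $i$ solves

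$$\min_{x_i\in\Omega_i} f_i(x),\qquad f_i=\sum_{j}f_{ij},\qquad \Omega_i=\Big\{x_i:\mathbf 1^\top x_i=\sum_j R_{ij}\Big\}. \tag{2}$$

This is the *general case*. In the *special case*, $f_{ij}$ depends only on $(x_{ij},x_{-i})$.

**Definition 1.** A point $x^*\in\Omega=\prod_i\Omega_i$ is an NE if each $x_i^*$ minimizes $f_i(\cdot,x_{-i}^*)$ over $\Omega_i$.

Let $\nabla_i$ be the gradient with respect to $x_i$, and let $\mathcal P=\mathrm{col}_i(\nabla_if_i)$. The assumptions are those of [1].

**Assumption 1.** Each $f_{ij}$ is convex and has an $l_{ij}$-Lipschitz gradient.

**Assumption 2.** There is $\mu>0$ such that $(y-z)^\top(\mathcal P(y)-\mathcal P(z))\ge\mu\|y-z\|^2$ for all $y,z\in\mathbb R^n$.

Thus $\nabla f_i$ has Lipschitz constant $l_i=\sum_jl_{ij}$, and $l_i\ge\mu$. If every $n_i$ equals $1$, then $\Omega$ is a point and there is nothing to prove. We exclude this case. Minima involving $\lambda_2$ range over the coalitions with $n_i\ge2$.

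### B. Network Topology and the Associated Matrices

The agents communicate over a graph $\mathcal G$. Coalition $i$ induces a subgraph $\mathcal G_i$ with Laplacian $L_i$.

**Assumption 3.** The graphs $\mathcal G,\mathcal G_1,\dots,\mathcal G_N$ are undirected and connected.

Hence $L_i$ is symmetric and its kernel is spanned by $\mathbf 1$.

Let $W=[w_{ij}^{pq}]\in\mathbb R^{n\times n}$ be positive on the edges of $\mathcal G$ and zero elsewhere, including the diagonal. Its entries are small enough that all the numbers $\bar w_{ij}^{pq}=1-\sum_{lm}w_{ij}^{lm}-w_{ij}^{pq}$ are positive. Set
$$\mathcal M=W\otimes I_n+\mathrm{diag}\{\bar w_{ij}^{pq}\},$$
with indices ordered first by $ij$ and then by $pq$. Let $C_i$ be doubly stochastic and positive exactly on the diagonal and on the edges of $\mathcal G_i$. Set $\bar C_i=C_i-\mathbf 1\mathbf 1^\top/n_i$ and $\bar I_i=I_{n_i}-\mathbf 1\mathbf 1^\top/n_i$.

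Both $\mathcal M$ and $\bar C_i$ have spectral radius less than $1$, by Perron–Frobenius theory [14, Ch. 8]. Indeed, $\mathcal M$ splits into one irreducible nonnegative block for each $pq$. The row sums $1-w_{ij}^{pq}$ of that block are at most $1$, and are less than $1$ at the neighbors of $pq$. Also, $C_i$ is primitive, so $\bar C_i^k=C_i^k-\mathbf 1\mathbf 1^\top/n_i\to0$. Therefore the equations

$$\mathcal M^\top W_{\mathcal M}\mathcal M-W_{\mathcal M}=-I,\qquad \bar C_i^\top W_{c_i}\bar C_i-W_{c_i}=-I \tag{3}$$

have unique solutions, and these satisfy $W_{\mathcal M}\succeq I$ and $W_{c_i}\succeq I$. The step-size bounds involve the constants

$$b=n\big(2\|\mathcal M^\top W_{\mathcal M}\|^2+\|W_{\mathcal M}\|\big),\qquad h_i=2\|\bar C_i^\top W_{c_i}\bar I_i\|^2+\|\bar I_i^\top W_{c_i}\bar I_i\|. \tag{4}$$

### C. Objective of the Analysis

We shall show that the iterates stay in $\Omega$ and converge linearly. The following lemma identifies their limit.

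**Lemma 1.** *Under Assumptions 1–3, a point $x\in\Omega$ is an NE if and only if $L_i\nabla_if_i(x)=0$ for all $i$. There is at most one NE.*

*Proof.* By convexity, $x_i$ is optimal on the hyperplane $\Omega_i$ exactly when $\nabla_if_i(x)$ is a multiple of $\mathbf 1$, that is, lies in $\ker L_i$. Two NEs $y,z$ therefore satisfy $(y-z)^\top(\mathcal P(y)-\mathcal P(z))=0$, so $y=z$. ∎

## III. Distributed NE Computation for the Special Case

### A. The Algorithm

Agent $ij$ keeps an estimate $\xi_{ij}=\mathrm{col}_{pq}(\xi_{ij}^{pq})$ of $x$. The first algorithm of [1] is

$$x_i(k)=x_i(0)-L_i\eta_i(k), \tag{5a}$$

$$\eta_i(k+1)=\eta_i(k)+\alpha L_i\,\mathrm{col}_j\Big(\frac{\partial f_{ij}}{\partial x_{ij}}(\xi_{ij}(k))\Big), \tag{5b}$$

$$\xi_{ij}^{pq}(k+1)=\bar w_{ij}^{pq}\xi_{ij}^{pq}(k)+\sum_{lm}w_{ij}^{lm}\xi_{lm}^{pq}(k)+w_{ij}^{pq}x_{pq}(k), \tag{5c}$$

with $x_{ij}(0)=R_{ij}$, $\eta_i(0)=0$ and arbitrary $\xi_{ij}(0)$.

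### B. Convergence Analysis

Let $\xi=\mathrm{col}_{ij}(\xi_{ij})$ and $e_\xi=\xi-\mathbf 1_n\otimes x$. The weights in (5c) sum to one, so $\xi(k+1)-\mathbf 1_n\otimes x(k)=\mathcal Me_\xi(k)$. It follows that

$$e_\xi(k+1)=\mathcal Me_\xi(k)-\mathbf 1_n\otimes\Delta x(k),\qquad \Delta\xi=(\mathcal M-I)e_\xi. \tag{6}$$

**Theorem 1.** *Consider the special case under Assumptions 1–3. Let $\sigma_1^2=\sum_il_i^2\|L_i\|^2$ and $\gamma=4\max_il_i^2\|L_i\|^2$. If*

$$0<\alpha\le\frac{\mu}{2\sigma_1^2+\gamma b}, \tag{7}$$

*then the iterates of (5) stay in $\Omega$ and satisfy $\|x(k)-x^*\|^2=O((1-\varepsilon_1)^k)$, where $x^*$ is the NE and*
$$\varepsilon_1=\min\Big\{\frac1{8\|W_{\mathcal M}\|},\ \frac{\mu\alpha}2\min_i\lambda_2(L_i^2)\Big\}.$$
*Feasibility and linear convergence hold, more generally, whenever $0<\alpha<2\mu/(\sigma_1^2+\sigma_1\sqrt{3\gamma b})$.*

The hypothesis of [1, Theorem 1] consists of (7) and one further upper bound on $\alpha$, so that theorem is included.

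Two lemmas are needed, and both are used again in Section IV. The first bounds the gain of a stable linear system.

**Lemma 2.** *Let $e(k+1)=Fe(k)+Bv(k)$, and let $S\succ0$ satisfy $F^\top SF-S=-I$. If $\varepsilon\le1/(8\|S\|)$, then*
$$\|e\|_T^2\le3h\|v\|_T^2+O(1),\qquad h=2\|F^\top SB\|^2+\|B^\top SB\|.$$

The proof is in Appendix A. Apply the lemma to (6) with $B=-\mathbf 1_n\otimes I_n$. Since $\|B\|^2=n$, we have $h\le b$. Thus, for any sequence $x$ fed into (5c),

$$\|e_\xi\|_T^2\le3b\|\Delta x\|_T^2+O(1)\qquad\text{if }\ \varepsilon\le1/(8\|W_{\mathcal M}\|). \tag{8}$$

The second lemma says that a pseudo-gradient iteration with a small step size tolerates any error that is bounded by its own steps.

**Lemma 3.** *Let Assumptions 1–3 hold. Let $A=\mathrm{diag}\{A_1,\dots,A_N\}$, where $A_i$ is a positive multiple of $L_i$, and put $\sigma^2=\sum_il_i^2\|A_i\|^2$ and $\lambda=\lambda_2(A^2)$. Suppose that $x(0)\in\Omega$, $s>0$ and*

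$$\Delta x=-sA\big(A\mathcal P(x)+r\big). \tag{9}$$

*Suppose also that there are $K>0$ and $\varepsilon_0\in(0,1/8]$ such that, for each $\varepsilon\in(0,\varepsilon_0]$,*

$$\|r\|_T^2\le K^2\|\Delta x\|_T^2+O(1). \tag{10}$$

*Then $x(k)\in\Omega$ for all $k$, and the following hold.*

*(a) If $s<2\mu/(\sigma^2+2\sigma K)$, then $x(k)$ converges linearly to the NE $x^*$.*

*(b) If $s\le\mu/(2\sigma^2+\frac43K^2)$, then $\|x(k)-x^*\|^2=O((1-\varepsilon)^k)$ with $\varepsilon=\min\{\varepsilon_0,\mu s\lambda/2\}$.*

The proof is in Appendix B.

**Proof of Theorem 1.** In the special case, $\partial f_{ij}/\partial x_{ij}=\partial f_i/\partial x_{ij}$. Hence (5a) and (5b) give (9) with $s=\alpha$, $A_i=L_i$ and
$$r_i=L_i\,\mathrm{col}_j\Big(\frac{\partial f_i}{\partial x_{ij}}(\xi_{ij})-\frac{\partial f_i}{\partial x_{ij}}(x)\Big).$$
Assumption 1 gives $\|r\|^2\le\frac\gamma4\|e_\xi\|^2$. By (8), condition (10) holds with $K^2=\frac34\gamma b$ and $\varepsilon_0=1/(8\|W_{\mathcal M}\|)$. Lemma 3 now gives every claim. ∎

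## IV. Distributed NE Computation for the General Case

### A. The Algorithm

In the general case an agent cannot evaluate $\partial f_i/\partial x_{ij}$, so each coalition tracks its gradient with a variable $\psi_i\in\mathbb R^{n_i^2}$. Let $Q_i(k)=\mathrm{col}_j\big(\nabla_if_{ij}(\xi_{ij}(k))\big)$. Let $\breve L_i\in\mathbb R^{n_i\times n_i^2}$ be the block diagonal matrix whose blocks are the rows of $L_i$, so that $\breve L_i(\mathbf 1\otimes y)=L_iy$. The second algorithm of [1] consists of (5a), (5c) and

$$\eta_i(k+1)=\eta_i(k)+\beta\breve L_i\psi_i(k), \tag{11a}$$

$$\psi_i(k+1)=(C_i\otimes I_{n_i})\psi_i(k)+\Delta Q_i(k),\qquad\psi_i(0)=Q_i(0). \tag{11b}$$

The other initial values are as before.

### B. Error System and Convergence Analysis

Since $\mathbf 1^\top C_i=\mathbf 1^\top$, the $n_i$ blocks of $\psi_i$ always have the same sum as those of $Q_i$. With $e_{\psi_i}=(\bar I_i\otimes I_{n_i})\psi_i$, this reads

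$$\psi_i=e_{\psi_i}+\mathbf 1\otimes\frac1{n_i}\sum_j\nabla_if_{ij}(\xi_{ij}). \tag{12}$$

Multiplying (11b) by $\bar I_i\otimes I_{n_i}$ and using $\bar I_iC_i=\bar C_i\bar I_i$ gives

$$e_{\psi_i}(k+1)=(\bar C_i\otimes I_{n_i})e_{\psi_i}(k)+(\bar I_i\otimes I_{n_i})\Delta Q_i(k). \tag{13}$$

**Theorem 2.** *Consider the general case under Assumptions 1–3. Let*
$$\sigma_2^2=\sum_i\frac{l_i^2\|L_i\|^2}{n_i},\qquad a=\max_i\frac{\|L_i\|^2}{n_i}\sum_jl_{ij}^2,\qquad\kappa=\|I-\mathcal M\|^2\max_{i,j}h_il_{ij}^2,$$
$$\gamma_\psi=4\max_in_i\|\breve L_i\|^2,\qquad\gamma_\xi=4(a+2\gamma_\psi\kappa).$$
*If*

$$0<\beta\le\frac{\mu}{2(\sigma_2^2+\gamma_\xi b)}, \tag{14}$$

*then the iterates of (5a), (5c), (11) stay in $\Omega$ and satisfy $\|x(k)-x^*\|^2=O((1-\varepsilon_2)^k)$, where $x^*$ is the NE and*
$$\varepsilon_2=\min\Big\{\frac1{8\|W_{\mathcal M}\|},\ \frac1{8\max_i\|W_{c_i}\|},\ \frac{\mu\beta}2\min_i\frac{\lambda_2(L_i^2)}{n_i}\Big\}.$$
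*Feasibility and linear convergence hold, more generally, whenever*

$$0<\beta<\frac{2\mu}{\sigma_2^2+\sigma_2\sqrt{6\gamma_\xi b}}. \tag{15}$$

**Proof of Theorem 2.** By (5a) and (11a), $\Delta x_i=-\beta L_i\breve L_i\psi_i$. Substituting (12) gives (9) with $s=\beta$, $A_i=L_i/\sqrt{n_i}$ and
$$r_i=A_i\sum_j\big(\nabla_if_{ij}(\xi_{ij})-\nabla_if_{ij}(x)\big)+\sqrt{n_i}\,\breve L_ie_{\psi_i}.$$
Put $e_\psi=\mathrm{col}_i(e_{\psi_i})$. By Assumption 1 and the Cauchy–Schwarz inequality,
$$\|r\|^2\le2a\|e_\xi\|^2+\tfrac12\gamma_\psi\|e_\psi\|^2.$$

Let $\varepsilon_0$ be the smaller of the first two entries in the definition of $\varepsilon_2$, and let $\varepsilon\le\varepsilon_0$. Lemma 2 applied to (13), followed by Assumption 1 and the second identity in (6), yields
$$\|e_\psi\|_T^2\le3\sum_{i,j}h_il_{ij}^2\|\Delta\xi_{ij}\|_T^2+O(1)\le3\kappa\|e_\xi\|_T^2+O(1).$$
Since $2a+\frac32\gamma_\psi\kappa\le\frac12\gamma_\xi$, the last two displays and (8) give
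$$\|r\|_T^2\le\tfrac12\gamma_\xi\|e_\xi\|_T^2+O(1)\le\tfrac32\gamma_\xi b\,\|\Delta x\|_T^2+O(1).$$
This is (10) with $K^2=\frac32\gamma_\xi b$. Lemma 3 now gives every claim. ∎

**Remark 1.** The constants $b,\gamma_\psi,\gamma_\xi$ are exactly those of [1, Theorem 2]. That theorem assumes (14) together with
$$\beta\le\frac{\gamma_\psi}{8\mu\max_i\|L_i\breve L_i\|^2},\qquad\beta\le\frac{\gamma_\xi}{8\mu\max_i\{\|L_i\|^4\sum_jl_{ij}^2/n_i^2\}},$$
so it is contained in Theorem 2. The proof above does not use these two conditions. They are in fact redundant, since $l_i\ge\mu$ makes both right-hand sides at least $\mu/(2\sigma_2^2)$. The numbers $\varepsilon_1,\varepsilon_2$ are the decay rates that [1] obtains for its Lyapunov functions, which are quadratic in the errors.

## V. Comparison of the Step-Size Bounds

For both algorithms, the bound of [1] is the one in Lemma 3(b), and the new bound is the one in Lemma 3(a). With $t=K/\sigma$, the ratio of the new bound to the old is
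$$\frac{4+\frac83t^2}{1+2t}>\max\{1,t\}.$$
In the general case $\sigma_2^2\le na$ and $K^2\ge6ab$, so the ratio exceeds $\sqrt{6b/n}$.

For a numerical example, take two coalitions of two agents on the complete graph, with edge weights $1/5$, $C_i=\frac12\mathbf 1\mathbf 1^\top$ and $l_{ij}=1$. Each block of $\mathcal M$ is $\frac15(\mathbf 1\mathbf 1^\top+uu^\top)$ for a coordinate vector $u$, and has eigenvalues $0,0,(5\pm\sqrt{13})/10$. Then $W_{\mathcal M}=(I-\mathcal M^2)^{-1}$ and
$$b\approx103.4,\qquad\sigma_2=a=4,\qquad\kappa=1,\qquad\gamma_\psi=16,\qquad\gamma_\xi=144.$$
The bound (14) is about $3.35\times10^{-5}\mu$. The bound (15) is about $1.65\times10^{-3}\mu$, roughly $49$ times as large. Neither bound is claimed to be sharp.

## VI. Conclusion

Both DRA algorithms of [1] are pseudo-gradient iterations whose error is bounded by their own steps. This observation reduces their analysis to one gain estimate and one telescoping inequality. It recovers the theorems of [1] with their constants and rates, and it enlarges the admissible step sizes. Lemma 3 uses the estimators only through (10), so it also applies to any other estimation scheme that satisfies this bound.

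## Appendix

Both proofs use the same summation by parts. Let $\theta=1/(1-\varepsilon)$, so that $\theta^k-\theta^{k-1}=\varepsilon\theta^k$. For every nonnegative sequence $V$,

$$\sum_{k=0}^T\theta^k\big(V(k)-V(k+1)\big)\le V(0)+\varepsilon\sum_{k=0}^T\theta^kV(k). \tag{16}$$

### A. Proof of Lemma 2

For $V=e^\top Se$, Young's inequality gives
$$V(k)-V(k+1)=\|e\|^2-2e^\top F^\top SBv-v^\top B^\top SBv\ge\tfrac12\|e\|^2-h\|v\|^2.$$
Since $\varepsilon V\le\frac18\|e\|^2$, inequality (16) yields $\frac38\|e\|_T^2\le h\|v\|_T^2+V(0)$. The claim follows because $8/3<3$. ∎

### B. Proof of Lemma 3

Feasibility follows from (9) and $\mathbf 1^\top A_i=0$. Put $g(k)=A\mathcal P(x(k))$, so that $\|\Delta g\|\le\sigma\|\Delta x\|$. Apply Assumption 2 to $x(k+1)$ and $x(k)$, and use (9) and the symmetry of $A$:
$$\frac{2\mu}s\|\Delta x\|^2\le-2(g+r)^\top\Delta g=\|g(k)\|^2-\|g(k+1)\|^2+\|\Delta g\|^2-2r^\top\Delta g.$$
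Fix $\varepsilon\in(0,\varepsilon_0]$. Summing with (16) and the Cauchy–Schwarz inequality gives

$$\frac{2\mu}s\|\Delta x\|_T^2\le\|g(0)\|^2+\varepsilon\|g\|_T^2+\sigma^2\|\Delta x\|_T^2+2\sigma\|\Delta x\|_T\|r\|_T. \tag{17}$$

Let $A^\dagger$ be the pseudoinverse of $A$, so $\|A^\dagger\|=1/\sqrt\lambda$ and $A^\dagger A$ is the orthogonal projection onto the range of $A$. Since $g$ lies in that range, (9) gives $g=-A^\dagger\Delta x/s-A^\dagger Ar$. Hence

$$\|g\|_T\le\frac{\|\Delta x\|_T}{s\sqrt\lambda}+\|r\|_T. \tag{18}$$

By (10), there is $c\ge0$ such that $X_T=(\|\Delta x\|_T^2+c)^{1/2}$ satisfies $\|r\|_T\le KX_T$ for all $T$. Inserting this and (18) into (17), we obtain
$$\frac{2\mu}s(X_T^2-c)\le\|g(0)\|^2+\Gamma X_T^2,\qquad\Gamma=\sigma^2+2\sigma K+\varepsilon\Big(\frac1{s\sqrt\lambda}+K\Big)^2.$$

In case (a), $\Gamma<2\mu/s$ for all sufficiently small $\varepsilon$. In case (b), the stated $\varepsilon$ gives
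$$\Gamma\le2\sigma^2+K^2+\frac{2\varepsilon}{s^2\lambda}+2\varepsilon K^2\le2\sigma^2+\frac54K^2+\frac\mu s<\frac{2\mu}s.$$

In both cases $X_T$ is bounded in $T$, and by (18) so is $\|g\|_T$. By (1), both $\|\Delta x(k)\|$ and $\|g(k)\|$ are then $O((1-\varepsilon)^{k/2})$. Summing the steps shows that $x(k)$ converges at this rate to a point $x^*\in\Omega$, and $g(k)\to0$ gives $A\mathcal P(x^*)=0$. By Lemma 1, $x^*$ is the unique NE. ∎
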